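# A Kirszbraun theorem for the calmness modulus, and the exact loss of linear extensions in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract** A circular cone function extends a function from the axis of the cone to the whole space. The extension is linear, and it increases the calmness modulus at points of the axis by at most a constant factor. We ask what the best factor is when the axis is replaced by an arbitrary closed set. For mappings between Hilbert spaces, if nonlinear dependence on the data is allowed, the factor is one: every mapping on a closed set has an extension with the same calmness modulus and the same local Lipschitz modulus at every point of that set. A finite global Lipschitz constant can be kept up to an arbitrarily small error. In finite dimensions, $H$-differentials that are operator norm balls are also preserved, provided that their centers form a Baire one mapping. For linear extension operators on closed subsets of $\mathbb R^n$, $n\ge3$, the best factor is exactly the mean distance between two points of the unit sphere. It equals $4/3$ for $n=3$ and tends to $\sqrt2$.

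**Keywords** Calmness · $H$-differentiable · Kirszbraun theorem · Linear extension operator · Star Steiner ratio

**Mathematics Subject Classification** 26A16 · 26B05 · 26B35 · 49J52 · 54C20

## 1 Introduction

A mapping is calm at a point if it satisfies a Lipschitz estimate in which one of the two arguments is fixed at that point. The asymptotically best constant is the calmness modulus $\operatorname{cam}(f)(x)$, also known as the slope or pointwise Lipschitz constant. Zhou, Chang and Chen [12] studied this modulus, together with the $H$-differentials of Gowda and Ravindran [6], for the circular cone function $f^{\mathcal L_\theta}:\mathbb R^n\to\mathbb R^n$ generated by $f:\mathbb R\to\mathbb R$. At $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$, its first component is the average
$$\sin^2\theta\, f(x_1-\|x_2\|\cot\theta)+\cos^2\theta\, f(x_1+\|x_2\|\tan\theta),$$
and on the axis of the cone one has $f^{\mathcal L_\theta}(x_1,0)=(f(x_1),0)$. Thus $f\mapsto f^{\mathcal L_\theta}$ is a linear extension operator. By [12, Theorem 3.1], it multiplies the calmness modulus at each point of the axis by at most a constant, even if $f$ is not Lipschitz.

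This suggests the following question. *If the axis is replaced by an arbitrary closed set $E$, by what factor must an extension increase the calmness modulus on $E$, and does it matter whether the extension is linear?* We give two answers.

(i) Between Hilbert spaces, nothing has to be lost. Every mapping on $E$ has one extension that preserves both the calmness modulus and the local Lipschitz modulus at every point of $E$ (Theorem 3.1). In finite dimensions, the same construction preserves $H$-differentials that are balls with Baire one centers and arbitrary radii (Theorem 4.1).

(ii) For linear extension operators on closed subsets of $\mathbb R^n$, $n\ge 3$, the best factor is
$$\gamma_n:=\mathbb E\|u-u'\|=\frac{2^{n-1}\,\Gamma(n/2)^2}{\sqrt\pi\,\Gamma(n-\frac12)},\tag{1}$$
where $u,u'$ are independent and uniformly distributed on the unit sphere (Theorems 5.1 and 5.2). The same number is the best factor for nonlinear extensions when arbitrary normed target spaces are allowed.

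The closest earlier results concern real-valued Lipschitz functions. Di Marino, Gigli and Pratelli [3] constructed extensions that preserve the local Lipschitz modulus, and asked whether the calmness modulus can be preserved instead. De Ponti and Somaglia [2] showed that it can. Both theorems allow any metric space as the domain, but they rely on the order of $\mathbb R$. Applied to the coordinates of a mapping into $\mathbb R^m$, they give only the factor $\sqrt m$. Kirszbraun's theorem [8, 10] treats vector-valued mappings, but controls only the global Lipschitz constant.

For data that are not Lipschitz, Gutev [7] extended pointwise Lipschitz real functions. Koc and Kolář [9], building on Whitney [11] and on Aversa, Laczkovich and Preiss [1], constructed extensions between normed spaces that preserve calmness and a prescribed Baire one derivative. For finite-dimensional domains they also preserve Lipschitz continuity, and strict derivatives at points where the prescribed derivative is continuous. These statements say that certain moduli stay finite or stay zero. In Hilbert spaces of any dimension, Theorem 3.1 preserves their exact values.

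The calmness modulus cannot be handled by applying Kirszbraun's theorem on small pieces, since it need not be nearly constant on any piece. For example, let $S\subset\mathbb R$ be a measurable set such that $S$ and its complement meet every interval in positive measure. The modulus of $t\mapsto\int_0^t\mathbf 1_S$ then takes each of the values $0$ and $1$ on a dense set. We therefore prove a form of Kirszbraun's theorem in which each point has its own constant (Lemma 3.1).

The upper bound in (ii) rests on a sharp geometric inequality (Lemma 5.1). With equal weights, it compares the shortest star centered at a point of a finite set with the shortest star having an arbitrary center. Fekete and Meijer [5] bounded this *star Steiner ratio* by $\sqrt2$ and conjectured the value $4/3$ in $\mathbb R^3$; see [4] for improved bounds. Lemma 5.1 gives the value $\gamma_n$ for all $n\ge3$. We know of no earlier proof, although we have not surveyed the recent literature on that problem.

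Throughout, $X$ and $Y$ are real Hilbert spaces, and $\mathcal B(X,Y)$ is the space of bounded linear operators with the operator norm. The closed and open balls are $\mathbb B(x,r)$ and $\mathbb U(x,r)$. When a nonempty closed set $E$ is given, $d(y)$ denotes the distance from $y$ to $E$. For an operator $B$, we write $f-B$ for the mapping $z\mapsto f(z)-Bz$. As in [12], $v\circ F$ stands for $\langle v,F(\cdot)\rangle$.

## 2 Preliminaries

This section fixes the definitions for mappings on arbitrary sets and constructs a partition of unity.

**Definition 2.1** Let $g$ map a set $S\subseteq X$ into a normed space. For $x\in S$ and $r\in(0,\infty]$, put
$$c(g;x,r):=\sup\left\{\frac{\|g(z)-g(x)\|}{\|z-x\|}\ \Big|\ z\in S,\ 0<\|z-x\|\le r\right\},$$
with $\sup\emptyset=0$. Let $\operatorname{Lip}(g)\in[0,\infty]$ be the global Lipschitz constant. The *calmness modulus* and the *local Lipschitz modulus* are
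$$\operatorname{cam}(g)(x):=\lim_{r\downarrow0}c(g;x,r),\qquad \operatorname{lip}(g)(x):=\lim_{r\downarrow 0}\operatorname{Lip}(g|_{S\cap\mathbb B(x,r)}).$$

**Definition 2.2** Let $g:S\subseteq\mathbb R^n\to\mathbb R^m$. A nonempty set $T\subseteq\mathbb R^{m\times n}$ is an *$H$-differential* of $g$ at $x\in S$ if every sequence $x^k\to x$ in $S$ has a subsequence along which
$$g(x^k)-g(x)-M(x^k-x)=o(\|x^k-x\|)$$
for some $M\in T$.

A mapping is *Baire one* if it is a pointwise limit of continuous mappings. We use the following standard facts.

*Remark 2.1* (i) A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant [8, 10].

(ii) Every open cover $\{U_i\}$ of a metric space has a locally finite partition of unity $\{\psi_i\}$, with $\psi_i$ locally Lipschitz and $\operatorname{supp}\psi_i\subseteq U_i$. On an open subset of $\mathbb R^n$, the $\psi_i$ can be taken of class $C^\infty$.

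(iii) If $\operatorname{cam}(G)\le L<\infty$ at every point of an open convex set, then $G$ is $L$-Lipschitz there. Indeed, for $L'>L$ and a segment $t\mapsto y_t$, the largest $t\in[0,1]$ with $\|G(y_t)-G(y_0)\|\le L'\|y_t-y_0\|$ must be $1$.

The next lemma uses the familiar logarithmic cutoff to pass slowly from one cover to the next. Widely separated scales play a similar role in [3].

**Lemma 2.1** *Let $E\subseteq X$ be nonempty and closed, and let $\eta>0$. Suppose that a radius $r_{k,a}>0$ is given for each integer $k\ge1$ and each $a\in E$. Then $X\setminus E$ has a locally finite, locally Lipschitz partition of unity $\{\varphi_i\}$, consisting of a function $\varphi_0$ of level $0$ and functions $\varphi_{k,a}$ of level $k$, such that*

*(a) $\operatorname{supp}\varphi_{k,a}\subseteq\mathbb U(a,r_{k,a})$;*

*(b) for each $K$, all functions of level at most $K$ vanish on a common neighborhood of $E$;*

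*(c) the function $\sigma(y):=d(y)\sum_i\operatorname{cam}(\varphi_i)(y)$ is at most $\eta$, and tends to $0$ as $y$ tends to any point of $E$.*

*Proof* Put $\epsilon_k:=2^{-k}\eta/6$ and $\Omega_k:=\bigcup_a\mathbb U(a,r_{k,a})$. Let $\{\psi_{k,a}\}_a$ be a partition of unity on $\Omega_k$ subordinate to these balls, as in Remark 2.1(ii). The sum $\sum_a\operatorname{cam}(\psi_{k,a})$ is locally bounded on $\Omega_k$.

Start with $N_0:=X$. Given an open set $N_{k-1}\supseteq E$, we can therefore choose an open set $V_k$ such that
$$E\subseteq V_k\subseteq N_{k-1}\cap\Omega_k\cap\{d<1/k\},\qquad d\sum_a\operatorname{cam}(\psi_{k,a})\le\epsilon_k\ \text{ on }V_k.$$
Let $\rho_k(y):=\min\{1,\operatorname{dist}(y,X\setminus V_k)\}$, and define on $X\setminus E$
$$\chi_k:=\min\left\{1,\ \epsilon_k\log\frac{\max\{\rho_k,d\}}{d}\right\}.$$
This function is locally Lipschitz, and $d\operatorname{cam}(\chi_k)\le2\epsilon_k$. It vanishes outside the closed set $\{d\le\rho_k\}\subseteq V_k$. It equals $1$ on $N_k\setminus E$, where $N_k:=\{d<e^{-1/\epsilon_k}\rho_k\}$ is an open neighborhood of $E$. This completes the induction, and $\chi_{k+1}\le\chi_k$.

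Set $\varphi_0:=1-\chi_1$ and $\varphi_{k,a}:=(\chi_k-\chi_{k+1})\psi_{k,a}$, extended by zero outside $\Omega_k$. Since $\chi_k=0$ where $d\ge1/k$, these functions form a locally finite partition of unity on $X\setminus E$. Part (a) is clear, and (b) holds with the neighborhood $N_{K+1}$.

Level $0$ contributes at most $2\epsilon_1$ to $\sigma$. By the product rule, level $k\ge1$ contributes at most $2\epsilon_k+2\epsilon_{k+1}+\epsilon_k\le5\epsilon_k$. Summing gives $\sigma\le\eta$, and (b) gives the limit in (c). □

## 3 Calmness

We begin with the extension to one additional point, with a separate constant at each data point.

**Lemma 3.1** *Let $\emptyset\ne S\subseteq X$, $g:S\to Y$ and $w:S\to[0,\infty]$ satisfy*
$$\|g(x)-g(x')\|\le\min\{w(x),w(x')\}\,\|x-x'\|\qquad\text{for all distinct }x,x'\in S.\tag{2}$$
*Then for every $y\in X\setminus S$ there is $\xi\in\overline{\operatorname{conv}}\,g(S)$ such that $\|\xi-g(x)\|\le w(x)\|y-x\|$ for all $x\in S$.*

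*Proof* Points with $w(x)=\infty$ impose no condition, so we may assume that $w$ is finite. Define $J(x)$ in the Hilbert space $L^2((0,\infty);X)$ by
$$J(x)(t):=\begin{cases}x-y&\text{if }t\le w(x)^2,\\0&\text{otherwise.}\end{cases}$$
Then $\|J(x)\|=w(x)\|x-y\|$. Integrating only up to $\min\{w(x),w(x')\}^2$ gives
$$\|J(x)-J(x')\|\ge\min\{w(x),w(x')\}\|x-x'\|\ge\|g(x)-g(x')\|.$$
Hence $J(x)\mapsto g(x)$ is well defined and $1$-Lipschitz. Extend it to the origin by Remark 2.1(i), and let $\xi$ be the projection of the new value onto $\overline{\operatorname{conv}}\,g(S)$. Projecting does not increase the distance to any $g(x)$, so $\|\xi-g(x)\|\le\|J(x)\|$. □

**Proposition 3.1** *Let $S\subseteq X$ be nonempty and closed, let $g:S\to Y$, and let $\eta>0$. Then $g$ has an extension $G:X\to\overline{\operatorname{conv}}\,g(S)$, locally Lipschitz on $X\setminus S$, such that*
$$\operatorname{Lip}(G)=\operatorname{Lip}(g),\qquad c(G;x,\infty)\le(1+\eta)\,c(g;x,\infty)\quad\forall x\in S.$$
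*If $g$ is Lipschitz, this also holds with $\eta=0$.*

*Proof* The function $w(x):=c(g;x,\infty)$ satisfies (2).

**Case 1** $L:=\operatorname{Lip}(g)<\infty$. Put $w:=L$ outside $S$, so that $w\le L$ everywhere. By Zorn's lemma, there is a maximal extension of $g$ that takes values in $\overline{\operatorname{conv}}\,g(S)$ and satisfies (2) on its domain. If a point $y$ were missing from the domain, Lemma 3.1 would supply a value at $y$, and (2) would persist because $w(y)=L$. So the domain is $X$, and (2) gives both assertions with $\eta=0$.

**Case 2** $\operatorname{Lip}(g)=\infty$. For $z\notin S$, let $\xi_z$ be the value given by Lemma 3.1 at $z$. The open sets $W_z:=\{y\mid\|y-z\|<\eta\operatorname{dist}(y,S)\}$ cover $X\setminus S$. For $y\in W_z$ and $x\in S$,
$$\|\xi_z-g(x)\|\le w(x)\|z-x\|\le(1+\eta)w(x)\|y-x\|.$$
Take a subordinate partition of unity $\{\psi_z\}$ as in Remark 2.1(ii), and put $G:=\sum_z\psi_z\xi_z$ on $X\setminus S$. □

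We now pass from these global constants to the moduli. The case $A=0$ of the next theorem is the main one. The general case is used in Sect. 4.

**Theorem 3.1** *Let $X,Y$ be real Hilbert spaces, let $E\subseteq X$ be nonempty and closed, and let $f:E\to Y$ be any mapping. Let $A:E\to\mathcal B(X,Y)$ be Baire one, and let $\epsilon>0$. Then $f$ has an extension $F:X\to Y$, locally Lipschitz on $X\setminus E$, with the following properties.*

*(a) $\operatorname{cam}(F-A(x))(x)=\operatorname{cam}(f-A(x))(x)$ for every $x\in E$.*

*(b) $\operatorname{lip}(F-A(x))(x)=\operatorname{lip}(f-A(x))(x)$ for every $x\in E$ at which $A$ is continuous.*

*(c) If $A=0$, then $\operatorname{Lip}(F)\le\operatorname{Lip}(f)+\epsilon$.*

*(d) $F$ is continuous at every point of $E$ at which $f$ is continuous.*

*If $\dim X<\infty$, then $F$ can also be taken of class $C^\infty$ on $X\setminus E$.*

*Proof* Restriction does not increase either modulus, so in (a) and (b) only "$\le$" needs proof. Let $A_k$ be continuous mappings that converge pointwise to $A$.

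**Step 1: local extensions.** Fix $k\ge1$ and $a\in E$. Choose $R=R_{k,a}\in(0,1/k]$ such that $\|A_k(x)-A_k(a)\|\le1/k$ on $E\cap\mathbb B(a,R)$. Choose
$$M=M_{k,a}\in A(E\cap\mathbb B(a,R))$$
whose distance to $A_k(a)$ is within $1/k$ of the infimum over this set. For $x\in E\cap\mathbb B(a,R)$ we get
$$\|M-A(x)\|\le2\|A_k(a)-A(x)\|+\frac1k\le\alpha_k(x):=2\|A_k(x)-A(x)\|+\frac3k.\tag{3}$$
Next choose $r=r_{k,a}>0$ such that
$$2^{k+1}r\,(1+\|M\|)\le R/k.\tag{4}$$

For $j=1,\dots,k$, let $S_j:=E\cap\mathbb B(a,2^jr)$, and let $G_j$ be the extension of $(f-M)|_{S_j}$ given by Proposition 3.1 with $\eta=1/k$. Define
$$P_{k,a}(y):=My+\frac1k\sum_{j=1}^kG_j(y).$$
This mapping is locally Lipschitz on $X\setminus E$, equals $f$ on $E\cap\mathbb B(a,2r)$, and satisfies
$$\operatorname{Lip}(P_{k,a}-M)\le\operatorname{Lip}\big((f-M)|_{E\cap\mathbb B(a,R)}\big).\tag{5}$$

**Step 2: an estimate at every point of $E$.** Let $x\in E$ be arbitrary, and let $y\in\mathbb B(a,r)\setminus E$. Put
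$$t:=\|y-x\|,\qquad g:=f-A(x),\qquad c:=c(g;x,t+1/k).$$
We claim that
$$\|P_{k,a}(y)-f(x)-A(x)(y-x)\|\le\big[(1+9/k)\,c+\beta_k(x)\big]\,t,\tag{6}$$
where $\beta_k(x):=11\alpha_k(x)+2(1+\|A(x)\|)/k$. Note that $\beta_k(x)$ does not depend on $a$ and tends to $0$ as $k\to\infty$.

Assume $c<\infty$. The vector on the left of (6) is the average of the vectors
$$\Delta_j:=My+G_j(y)-f(x)-A(x)(y-x).$$
Every $z\in S_j$ satisfies $\|z-y\|\le t_j:=2^{j+1}r\le1/k$, and hence $\|g(z)-g(x)\|\le c\|z-x\|$.

**Case 1** $x\in S_j$. By (3), $c((f-M)|_{S_j};x,\infty)\le c+\alpha_k(x)$. Since
$$\Delta_j=G_j(y)-G_j(x)+(M-A(x))(y-x),$$
we obtain
$$\|\Delta_j\|\le\big[(1+1/k)c+3\alpha_k(x)\big]t.\tag{7}$$

**Case 2** $x\notin S_j$. Since $G_j(y)\in\overline{\operatorname{conv}}\,(f-M)(S_j)$, the vector $\Delta_j$ lies in the closed convex hull of the vectors
$$g(z)-g(x)+(M-A(x))(y-z),\qquad z\in S_j.$$
Therefore
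$$\|\Delta_j\|\le ct+ct_j+\|M-A(x)\|\,t_j.\tag{8}$$
In this case $t>2^jr-r\ge t_j/4$. The $t_j$ form a geometric progression with ratio $2$, so their sum over all indices in Case 2 is at most $8t$.

If $x\in\mathbb B(a,R)$, the last term of (8) is at most $\alpha_k(x)t_j$. Otherwise $t\ge R-r\ge R/2$, and (4) bounds that term by
$$(1+\|A(x)\|)R/k\le2(1+\|A(x)\|)\,t/k.$$
Averaging (7) and (8) over $j$ now gives (6).

**Step 3: the extension, and proof of (a) and (d).** Let $P_0$ be an extension of $f$ given by Proposition 3.1. Apply Lemma 2.1 to the radii $r_{k,a}$. If $f$ is Lipschitz, choose $\eta$ there so that $2\eta\operatorname{Lip}(f)\le\epsilon/2$. Define
$$F:=f\ \text{ on }E,\qquad F:=\sum_i\varphi_iP_i\ \text{ on }X\setminus E.$$

Call an index $i$ *active* at $y\notin E$ if $y\in\operatorname{supp}\varphi_i$. As $y\to x\in E$, the least active level tends to infinity by Lemma 2.1(b). Since $F(y)$ is a convex combination of the active values $P_i(y)$, estimate (6) yields (a).

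Moreover, $P_{k,a}(y)$ lies in the closed convex hull of the vectors $f(z)+M(y-z)$, $z\in S_k$. For an active index, (4) therefore gives
$$\|P_{k,a}(y)-f(x)\|\le\sup\{\|f(z)-f(x)\|\mid z\in E,\ \|z-x\|\le \|y-x\|+1/k\}+1/k.$$
This proves (d).

**Step 4: proof of (b) and (c).** Let $B\in\mathcal B(X,Y)$ and $y\notin E$. Put $Q_i:=P_i-B$, and let $\Lambda$ be the largest of the numbers $\operatorname{Lip}(Q_i)$ with $i$ active at $y$.

There are finitely many active indices, and $d(y)<r_{k,a}$ for each active $(k,a)$. So we can choose $z\in E$ with $\|y-z\|$ smaller than $2d(y)$ and than all these radii. Then $P_i(z)=f(z)$ for every active $i$. With $b:=f(z)-Bz$, it follows that $\|Q_i(y)-b\|\le2\Lambda d(y)$.

For $y'$ near $y$ we have, summing over the indices active at $y$,
$$(F-B)(y')-(F-B)(y)=\sum_i\varphi_i(y')\big(Q_i(y')-Q_i(y)\big)+\sum_i\big(\varphi_i(y')-\varphi_i(y)\big)\big(Q_i(y)-b\big).$$
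Consequently
$$\operatorname{cam}(F-B)(y)\le(1+2\sigma(y))\,\Lambda.\tag{9}$$

To prove (b), let $A$ be continuous at $x$, put $B:=A(x)$, and assume $\ell:=\operatorname{lip}(f-B)(x)<\infty$. Given $\tau>0$, choose $\delta>0$ such that, on $E\cap\mathbb B(x,\delta)$, the mapping $f-B$ is $(\ell+\tau)$-Lipschitz and $\|A(\cdot)-B\|\le\tau$.

If $y\notin E$ is close enough to $x$, then the index $0$ is not active, and every active $(k,a)$ satisfies $\mathbb B(a,R_{k,a})\subseteq\mathbb B(x,\delta)$. Hence $\|M_{k,a}-B\|\le\tau$, and (5) gives $\Lambda\le\ell+3\tau$. By (9) and Lemma 2.1(c),
$$\operatorname{cam}(F-B)(y)\le\ell+4\tau\qquad\text{for all }y\notin E\text{ near }x.$$
For $z\in E\cap\mathbb U(x,\delta)$, part (a) gives
$$\operatorname{cam}(F-B)(z)\le\operatorname{cam}(f-A(z))(z)+\tau\le\ell+3\tau.$$
By Remark 2.1(iii), $F-B$ is $(\ell+4\tau)$-Lipschitz near $x$. This proves (b).

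To prove (c), let $A=0$ and $L:=\operatorname{Lip}(f)<\infty$. All the $M_{k,a}$ vanish, so every $P_i$ is $L$-Lipschitz. By (9), $\operatorname{cam}(F)\le L+\epsilon/2$ outside $E$. By (a), $\operatorname{cam}(F)\le L$ on $E$. Remark 2.1(iii) gives $\operatorname{Lip}(F)\le L+\epsilon/2$.

**Step 5: smoothing.** Let $\dim X<\infty$, and put $h:=\frac\epsilon2\min\{1,d^2\}$. Take a locally finite $C^\infty$ partition of unity $\{\zeta_l\}_{l\ge1}$ on $X\setminus E$ with compact supports. Let $F_l$ be a mollification of $F$ near $\operatorname{supp}\zeta_l$. Choose its radius smaller than half the distance from $\operatorname{supp}\zeta_l$ to $E$, and so small that
$$(1+\|\nabla\zeta_l\|)\,\|F_l-F\|\le2^{-l}h\quad\text{on }\operatorname{supp}\zeta_l.$$
Put $\widetilde F:=\sum_l\zeta_lF_l$ outside $E$ and $\widetilde F:=f$ on $E$. Since $\|\widetilde F-F\|\le h$, properties (a) and (d) hold for $\widetilde F$.

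Differentiating and using $\sum_l\nabla\zeta_l=0$, we get for every operator $B$ and every $y\notin E$
$$\operatorname{cam}(\widetilde F-B)(y)\le\sup_{y'\in\mathbb U(y,d(y)/2)}\operatorname{cam}(F-B)(y')+h(y).$$
The bounds of Step 4 and Remark 2.1(iii) then give (b) and (c) for $\widetilde F$. □

For Hilbert domains, we obtain a simultaneous vector-valued form of the theorems of [2] and [3].

**Corollary 3.1** *Let $f$ be an $L$-Lipschitz mapping from a nonempty subset $S$ of a Hilbert space $X$ into a Hilbert space, and let $\epsilon>0$. Then $f$ has an $(L+\epsilon)$-Lipschitz extension $F$ to $X$ such that*
$$\operatorname{cam}(F)(x)=\operatorname{cam}(f)(x)\quad\text{and}\quad\operatorname{lip}(F)(x)=\operatorname{lip}(f)(x)\qquad\forall x\in S.$$

*Proof* Extending $f$ by continuity to the closure of $S$ changes neither its Lipschitz constant nor its moduli on $S$. Now apply Theorem 3.1 with $A=0$. □

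As observed in [3], one cannot take $\epsilon=0$. The identity on $\{0,1\}$ has zero moduli, whereas every $1$-Lipschitz extension is the identity on $[0,1]$.

## 4 $H$-differentiability

Calmness is equivalent to the existence of some $H$-differential [12, Sect. 2]. The next lemma is a quantitative form of that argument. For $B\in\mathbb R^{m\times n}$ and $\rho\in[0,\infty)$, write
$$T(B,\rho):=\{M\in\mathbb R^{m\times n}\mid\|M-B\|\le\rho\}.$$

**Lemma 4.1** *Let $g:S\subseteq\mathbb R^n\to\mathbb R^m$ and $x\in S$. Then $T(B,\rho)$ is an $H$-differential of $g$ at $x$ if and only if $\operatorname{cam}(g-B)(x)\le\rho$.*

*Proof* Both conditions hold at an isolated point, so assume that $x$ is not isolated.

"⇒" Apply Definition 2.2 to a sequence along which the difference quotients of $g-B$ tend in norm to $\operatorname{cam}(g-B)(x)$. The resulting matrix $M$ satisfies $\operatorname{cam}(g-B)(x)\le\|M-B\|\le\rho$.

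"⇐" It suffices to consider $x^k\to x$ with $x^k\ne x$. Along a subsequence,
$$\frac{x^k-x}{\|x^k-x\|}\to h,\qquad\frac{(g-B)(x^k)-(g-B)(x)}{\|x^k-x\|}\to\xi,$$
with $\|h\|=1$ and $\|\xi\|\le\rho$. The matrix $M:=B+\xi h^T$ belongs to $T(B,\rho)$ and has the required property. □

**Theorem 4.1** *Let $E\subseteq\mathbb R^n$ be nonempty and closed, let $A:E\to\mathbb R^{m\times n}$ be Baire one, and let $\rho:E\to[0,\infty)$ be arbitrary. Suppose that $T(A(x),\rho(x))$ is an $H$-differential of $f:E\to\mathbb R^m$ at each $x\in E$. Then $f$ has a continuous extension $F$ to $\mathbb R^n$, of class $C^\infty$ outside $E$, such that $T(A(x),\rho(x))$ is an $H$-differential of $F$ at each $x\in E$.*

*Proof* Take the extension of Theorem 3.1 that is smooth outside $E$. By part (a) and Lemma 4.1, $\operatorname{cam}(F-A(x))(x)\le\rho(x)$ on $E$. So $F$ is continuous, and Lemma 4.1 applied to $F$ completes the proof. □

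The case $\rho=0$ is the differentiable extension theorem of [1], in the vector-valued form of [9].

*Remark 4.1* The assumptions on $A$ cannot be dropped. Let $E=\mathbb R\times\{0\}\subset\mathbb R^2$, $f=0$ and $A(s,0)=(0,b(s))$. Then $f-A(x)$ vanishes on $E$ for every $x\in E$.

A continuous extension satisfying Theorem 3.1(a) has derivative $A(x)$ at every $x\in E$. Hence $b(s)=\lim_k kF(s,1/k)$ is Baire one. If the equality in Theorem 3.1(b) also holds at $x=(s,0)$, then
$$|b(s')-b(s)|=\operatorname{cam}(F-A(x))(s',0)\to0\quad\text{as }s'\to s,$$
so $A$ is continuous at $x$.

## 5 Calmness under linear extensions

Unlike $f^{\mathcal L_\theta}$, the extension in Theorem 3.1 depends nonlinearly on $f$. This section determines the loss that linearity forces. The number $\gamma_n$ in (1) satisfies $1<\gamma_n<\sqrt2$ for $n\ge2$, by Jensen's inequality.

**Lemma 5.1** *Let $n\ge3$, let $x_1,\dots,x_N\in\mathbb R^n\setminus\{0\}$, and let $p_1,\dots,p_N\ge0$ have sum $1$. Then*
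$$\min_j\sum_ip_i\|x_i-x_j\|\le\gamma_n\sum_ip_i\|x_i\|.$$

*Proof* Put $r_i:=\|x_i\|$. We show that the inequality holds on average when $j$ is given weight proportional to $p_j/r_j$.

**Step 1: a positive semidefinite kernel.** For nonzero $x,x'$, write $r=\|x\|$ and $s=\|x'\|$, and define
$$K(x,x'):=\Big(\frac1r+\frac1s\Big)\big(r+s-\|x-x'\|\big),$$
$$h:=1+\frac{\langle x,x'\rangle}{rs},\qquad q:=\frac{2rs}{(r+s)^2}\,h.$$
Sums, products and pointwise limits of positive semidefinite kernels are positive semidefinite. The kernel $h$ has this property. So does $q$, because $(r+s)^{-2}=\int_0^\infty te^{-tr}e^{-ts}\,dt$.

We have $0\le q\le1$ and $\|x-x'\|=(r+s)\sqrt{1-q}$. On $[0,1]$ there is an expansion $1-\sqrt{1-q}=\sum_{k\ge1}b_kq^k$ with all $b_k>0$. Therefore
$$K=\frac{(r+s)^2}{rs}\big(1-\sqrt{1-q}\big)=2h\sum_{k\ge1}b_kq^{k-1}$$
is positive semidefinite.

**Step 2: symmetrization.** Let $p:=\sum_ip_i\delta_{x_i}$, and let $\bar p$ be obtained by spreading each mass $p_i$ uniformly over the sphere of radius $r_i$. The kernel $K$ is continuous and invariant under simultaneous rotations. Hence $\iint K\,dp\,d\bar p=\iint K\,d\bar p\,d\bar p$, and
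$$0\le\iint K\,d(p-\bar p)\,d(p-\bar p)=\iint K\,dp\,dp-\iint K\,d\bar p\,d\bar p.$$
The terms that depend only on the radii cancel. With $u,u'$ as in (1) and $m(r,s):=\mathbb E\|ru-su'\|$, we are left with
$$\sum_{i,j}p_ip_j\Big(\frac1{r_i}+\frac1{r_j}\Big)\|x_i-x_j\|\le\sum_{i,j}p_ip_j\Big(\frac1{r_i}+\frac1{r_j}\Big)m(r_i,r_j).\tag{10}$$

**Step 3: the radial estimate.** Put $D:=\|u-u'\|$. The variable $D^2/4$ has the beta distribution with both parameters equal to $b:=(n-1)/2$. Thus
$$\mathbb E\,D^{\pm1}=2^{\pm1}\,\frac{\mathrm B(b\pm\frac12,b)}{\mathrm B(b,b)}.$$
This gives the formula in (1). Since $n\ge3$, it also gives
$$\frac{\mathbb E\,D^{-1}}{\mathbb E\,D}=\frac{2n-3}{4(n-2)}\le\frac34.$$

As $\|ru-su'\|^2=(r-s)^2+rsD^2$, the Cauchy–Schwarz inequality yields
$$m(r,s)^2\le\mathbb E D\cdot\mathbb E\,\frac{(r-s)^2+rsD^2}{D}\le\gamma_n^2\Big(\frac34(r-s)^2+rs\Big).$$
Together with the identity
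$$(r^2+s^2)^2-(r+s)^2\Big(\frac34(r-s)^2+rs\Big)=\frac14(r-s)^4,$$
this shows that $(r+s)\,m(r,s)\le\gamma_n(r^2+s^2)$.

The right side of (10) is therefore at most $\gamma_n\sum_{i,j}p_ip_j(r_i/r_j+r_j/r_i)$. By symmetry in $i$ and $j$,
$$\sum_j\frac{p_j}{r_j}\sum_ip_i\|x_i-x_j\|\le\gamma_n\sum_j\frac{p_j}{r_j}\sum_ip_ir_i,$$
which proves the lemma. □

Points that become equidistributed on the unit sphere show that $\gamma_n$ cannot be lowered, even with equal weights. So the star Steiner ratio of $\mathbb R^n$ equals $\gamma_n$ for $n\ge3$.

**Theorem 5.1** *Let $n\ge3$, and let $E\subseteq\mathbb R^n$ be nonempty and closed. There is a linear extension operator $\mathcal E$, acting on all mappings $f$ from $E$ into any normed space, such that $\mathcal Ef$ is of class $C^\infty$ outside $E$ and*
$$\operatorname{cam}(\mathcal Ef)(x)\le\gamma_n\operatorname{cam}(f)(x)\qquad\forall x\in E.$$

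*Proof* Put $\gamma:=\gamma_n$ and $N:=3/(\gamma-1)$. For $z\notin E$, let $\bar z$ be a nearest point of $E$. Let $S_z$ be a finite $d(z)^2/3$-dense subset of $E\cap\mathbb B(z,Nd(z))$ that contains $\bar z$.

Consider the matrix with entries $\|a-x\|-\gamma\|z-x\|$, where $a,x\in S_z$. By Lemma 5.1 with origin at $z$, for every probability distribution of $x$ there is an $a$ for which the mean entry is nonpositive. The minimax theorem therefore provides a probability vector $\mu_z$ on $S_z$ such that
$$\sum_a\mu_z(a)\|a-x\|\le\gamma\|z-x\|\qquad\forall x\in S_z.$$
It follows that
$$\sum_a\mu_z(a)\|a-x\|\le\gamma\|z-x\|+d(z)^2\qquad\forall x\in E.\tag{11}$$
Indeed, if $\|z-x\|\le Nd(z)$, compare $x$ with a nearest point of $S_z$ and use $\gamma+1\le3$. Otherwise the left side of (11) is at most
$$\sum_a\mu_z(a)\|a-\bar z\|+d(z)+\|z-x\|\le3d(z)+\|z-x\|\le\gamma\|z-x\|.$$

The open sets $W_z:=\{y\mid\|y-z\|<\min\{d(y),d(y)^2\}\}$ cover $\mathbb R^n\setminus E$. Take a subordinate locally finite $C^\infty$ partition of unity $\{\zeta_z\}$. Define $\mathcal Ef:=f$ on $E$ and
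$$\mathcal Ef(y):=\sum_z\zeta_z(y)\sum_{a\in S_z}\mu_z(a)f(a),\qquad y\notin E.$$
The coefficients do not depend on $f$, so $\mathcal E$ is linear.

Let $x\in E$, $y\in W_z$ and $t:=\|y-x\|$. Then $d(z)\le2t$ and $\|z-x\|\le t+\min\{t,t^2\}$. Hence $S_z\subseteq\mathbb B(x,(2N+2)t)$, and the right side of (11) is at most $\gamma t+6t^2$. Therefore
$$\|\mathcal Ef(y)-f(x)\|\le c\big(f;x,(2N+2)t\big)\,(\gamma+6t)\,t.$$
Dividing by $t$ and letting $y\to x$ completes the proof. □

By [12, Proposition 3.1(e)], the modulus of a calm mapping $F$ into $\mathbb R^m$ is the maximum of the moduli of $v\circ F$ over unit vectors $v$. Theorem 3.1 preserves this maximum. The next theorem shows that the individual terms cannot all be preserved, and that Theorem 5.1 is sharp. Its first step is the standard device of averaging over the sphere.

**Theorem 5.2** *Let $n\ge2$ and $0<C<\gamma_n$. There is a compact set $E\subset\mathbb R^n$ with the following properties.*

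*(a) For some $m$, there is a Lipschitz mapping $f:E\to\mathbb R^m$ such that every extension $F$ to $\mathbb R^n$ satisfies $\operatorname{cam}(v\circ F)(x)>C\operatorname{cam}(v\circ f)(x)$ for some $x\in E$ and $v\in\mathbb R^m$.*

*(b) No linear extension operator $\mathcal E$ on the real Lipschitz functions on $E$ satisfies $\operatorname{cam}(\mathcal Eg)\le C\operatorname{cam}(g)$ on $E$ for all $g$.*

*(c) There is a Lipschitz mapping $g$ from $E$ into a finite-dimensional normed space, with $\operatorname{cam}(g)\le1$ on $E$, such that every extension to $\mathbb R^n$ has modulus greater than $C$ at some point of $E$.*

*Proof* Fix $0<\eta<\gamma_n-C$. Choose distinct unit vectors $u_1,\dots,u_m$, with $m\ge 2$, that are $\eta$-dense in the unit sphere. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Define
$$\ell(v):=\max_{i\ne j}\frac{|v_i-v_j|}{\|u_i-u_j\|},\qquad P:=\{\xi\in\mathbb R^m\mid|\langle v,\xi\rangle|\le C\ell(v)\ \ \forall v\in\mathbb R^m\}.$$

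**Step 1: a finite obstruction.** We claim that
$$\bigcap_{i=1}^m(e_i+P)=\emptyset.\tag{12}$$
Suppose that $\xi$ lies in the intersection. Testing with $v=(1,\dots,1)$ gives $\sum_i\xi_i=1$. For a unit vector $u$, the vector $v=(\|u_i-u\|)_i$ has $\ell(v)\le1$. Hence
$$\sum_i\xi_i\|u_i-u\|\le C+\min_i\|u_i-u\|\le C+\eta.$$
Averaging over $u$ gives $\gamma_n\le C+\eta$, a contradiction.

**Step 2: repetition at all scales.** Let $\delta:=\min_{i\ne j}\|u_i-u_j\|$. Choose $s_k>0$ such that the ratios $s_k^{-1}\sum_{j>k}s_j$ are at most $\delta/4$ and tend to $0$. For $\omega\in\{1,\dots,m\}^{\mathbb N}$, put
$$x_\omega:=\sum_ks_ku_{\omega_k},\qquad f(x_\omega):=\sum_ks_ke_{\omega_k}.$$
Let $E$ be the compact set of all points $x_\omega$.

Suppose that $\omega$ and $\omega'$ first differ at place $k$, where they have entries $i$ and $j$. Then $\|x_\omega-x_{\omega'}\|\ge\delta s_k/2$ and $\|f(x_\omega)-f(x_{\omega'})\|\le3s_k$. So $f$ is well defined and Lipschitz. Moreover, as $k\to\infty$,
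$$x_\omega-x_{\omega'}=s_k(u_i-u_j+o(1)),\qquad f(x_\omega)-f(x_{\omega'})=s_k(e_i-e_j+o(1)).\tag{13}$$
Hence $\operatorname{cam}(v\circ f)\le\ell(v)$ on $E$ for every $v$.

**Step 3: a point where the extension fails.** We show that no extension $F$ of $f$ satisfies
$$\operatorname{cam}(v\circ F)(x)\le C\ell(v)\qquad\forall x\in E,\ \forall v\in\mathbb R^m.\tag{14}$$
Suppose that $F$ does. We choose $\omega$ inductively. Given $\omega_1,\dots,\omega_{k-1}$, put
$$z_k:=\sum_{j<k}s_ju_{\omega_j},\qquad\xi^k:=\frac1{s_k}\Big(F(z_k)-\sum_{j<k}s_je_{\omega_j}\Big),$$
and let $\omega_k$ be an index $i$ that maximizes $\operatorname{dist}(\xi^k,e_i+P)$. For $x:=x_\omega$ we have
$$\|z_k-x\|=s_k(1+o(1)),\qquad F(z_k)-F(x)=s_k(\xi^k-e_{\omega_k}+o(1)).$$
By (14), the sequence $\xi^k-e_{\omega_k}$ is bounded and all its cluster points lie in $P$. The choice of $\omega_k$ then forces $\max_i\operatorname{dist}(\xi^k,e_i+P)\to0$. Since $P$ is closed, any cluster point of $\{\xi^k\}$ contradicts (12).

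**Step 4: conclusion.** Part (a) follows from Steps 2 and 3.

If an operator as in (b) existed, we could apply it to the coordinates of $f$. By linearity, the resulting mapping $F$ would satisfy $v\circ F=\mathcal E(v\circ f)$ for all $v$, contrary to (a).

For (c), give $Z:=\{\xi\mid\sum_i\xi_i=0\}$ the norm $\|\xi\|_Z:=\sup\{\langle v,\xi\rangle\mid\ell(v)\le1\}$. Fix $x^0\in E$ and put $g:=f-f(x^0)$, which takes values in $Z$. Since $\|e_i-e_j\|_Z\le\|u_i-u_j\|$, (13) gives $\operatorname{cam}(g)\le1$. If an extension $G:\mathbb R^n\to Z$ had $\operatorname{cam}(G)\le C$ on $E$, then $F:=G+f(x^0)$ would satisfy (14), which is impossible. □

## 6 Final remarks

Between Hilbert spaces, the calmness modulus can be carried without loss from any closed set to the whole space. On closed subsets of $\mathbb R^n$ with $n\ge3$, the optimal loss is $\gamma_n$ if the extension must be linear, if it must control every scalarization, or if the target norm is arbitrary. Two questions are not settled here.

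1. What is the best factor for linear extensions in the plane? Theorem 5.2 gives the lower bound $\gamma_2=4/\pi$. Theorem 5.1, applied to $\mathbb R^2\subset\mathbb R^3$, gives the upper bound $4/3$. The proof of Lemma 5.1 does not cover $n=2$, because $\mathbb E\,D^{-1}=\infty$ there.

2. Lemma 5.1 enters the proof of Theorem 5.1 through a minimax argument. Is there an explicit averaging formula, comparable to that of the circular cone function, that attains the factor $\gamma_n$ on every closed set?
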